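# Reinforcement Learning with Linear State Values and No Resets via Online Forecasting

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic Reinforcement Learning (RL) in which the learner may ask an expert for its action, and the expert's state-value function is linear in $d$ known features. Amortila, Jiang, Madeka and Foster (2022) showed that $\widetilde O(d)$ queries and polynomially many samples suffice if the learner can reset the environment to the state it has just left. They left open whether this is possible online, without resets.

We settle this question. If nothing is known about the expert's policy, the answer is no. If the policy belongs to an arbitrary finite class $\Pi$, the answer is yes, and the number of queries does not depend on $\Pi$. Over $K$ episodes of length $H$, our algorithm makes $O(d\log(KH))$ queries at constant confidence, and its regret grows as $\sqrt{K\log|\Pi|}$. The expert may be suboptimal, and the dynamics may be stochastic. We also give an oracle-efficient variant.

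For any fixed number of actions, the same algorithm learns from polynomially many episodes with no expert at all. The previous guarantee of this kind required a simulator. Our main tool is an online forecaster whose predictions may be inaccurate, yet satisfy the expert's Bellman equation at almost every visited state.

## 1 Introduction

One of the weakest assumptions in RL with function approximation is that a single value function is linear in known features. This assumption alone does not permit efficient learning: exponentially many samples can be necessary, even with a simulator and polynomially many actions (Weisz et al., 2022).

Two ways around this barrier are known for linear state values. TensorPlan (Weisz et al., 2021) uses polynomially many samples when the number of actions is constant. Delphi (Amortila et al., 2022) allows many actions and asks an expert for $\widetilde O(d)$ of them. This is far fewer labels than Imitation Learning (IL) needs, where the count is in general polynomial in the inverse accuracy.

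Both algorithms rely on *resets*. At every state they try each action many times, in order to measure the expected reward and the expected next feature vector. The Bellman equation at that single state then becomes a constraint on the unknown parameter. An online learner cannot make these measurements, since it may never see a state twice. Amortila et al. (2022) note that it is not known whether Delphi extends to the online setting.

In this work, we show that the measurements can be replaced by forecasts. The forecasts cannot be accurate, because we have no model class for the dynamics. However, two weaker properties are enough. The forecasts should satisfy the expert's Bellman equation, and on average they should not overstate the value of the learner's own actions. Both can be enforced from ordinary trajectories, without knowing the expert's actions or its value function. The only additional input is a policy class containing the expert, and we show that some such input is necessary.

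## 2 Contributions and Overview of Results

Let $A$ be the number of actions and $B$ a bound on the norm of the value parameter. The notation $\widetilde O$ hides logarithmic factors other than $\log|\Pi|$.

### 2.1 Learning with Expert Queries

- We give a reset-free algorithm (Algorithm 1). With probability $1-\delta$, its regret against the expert and its number of queries satisfy
$$
\mathrm{Reg}_K=\widetilde O\Big(B\sqrt{Ad\,(d+\log|\Pi|)\,HK}+BHd\Big),\qquad N_K=O\big(d\log(2KH)\log(2/\delta)\big).
$$
The resulting sample complexity scales as $1/\varepsilon^2$, whereas the bound for Delphi scales as $1/\varepsilon^4$.

- We show that neither assumption can be dropped (Proposition 1). Without a policy class, regret or queries must be linear in $K$. Without linear values, $q$ queries can leave regret $\Omega(K/q)$.

- We give a second algorithm that makes $O(d\log(BH/\varepsilon))$ queries and runs in polynomial time, given a cost-sensitive classification oracle for $\Pi$ (Theorem 2).

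### 2.2 Learning without an Expert

- With no queries, Algorithm 1 has regret of order $K^{1-1/(2A)}$ against any policy in $\Pi$ whose value function is linear (Corollary 2). Thus, for fixed $A$, a linear optimal value function and a realizable optimal policy suffice for polynomial-sample online RL. To our knowledge, this is the first such guarantee that needs no resets and no further condition on the dynamics or the action values.

## 3 Learning with Selective Queries to an Expert

The learner interacts for $K$ episodes with an unknown Markov decision process (MDP) of horizon $H$. The action set is $[A]$, rewards lie in $[0,1]$, and the state space is arbitrary. Each state records its layer $h\in[H]$. Nature picks the start state of each episode, possibly adaptively. The learner knows a feature map with $\|\phi(s)\|\le 1$, and the terminal state has $\phi=0$. We write $v_\theta(s)=\langle\phi(s),\theta\rangle$.

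The expert is a deterministic policy $\pi^\circ$, not necessarily optimal, with value function $v^\circ$.

**Assumption 1 (Linear value).** We have $v^\circ=v_{\theta^\circ}$ for some $\theta^\circ\in\mathbb R^d$ with $\|\theta^\circ\|\le B$, where $B\ge1$ is known.

**Assumption 2 (Policy class).** The expert belongs to a known finite class $\Pi$.

The learner may query the expert at its current state $s$. To treat both of our problems at once, we let the answer be an arbitrary list of $L$ actions that contains $\pi^\circ(s)$. The case $L=1$ is the usual expert query. When $L=A$, the learner can supply the list itself.

We write $N_K$ for the number of queries, and define
$$
\mathrm{Reg}_K=\sum_{k=1}^K\Big(v^\circ(s_{k,1})-\sum_{h=1}^H r_{k,h}\Big).
$$

Let $n=d+1$, and let $\mathbb B$ be the unit ball of $\mathbb R^n$. We number the steps $t=1,\dots,T$, where $T=KH$. For a transition $(s_t,a_t,r_t,s_t')$ and a parameter with $\|\theta\|\le B$, define
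$$
X_t=\tfrac13\big(r_t,\ \phi(s_t')-\phi(s_t)\big)\in\mathbb B,\qquad u(\theta)=\tfrac1{2B}(1,\theta)\in\mathbb B,\qquad u^\circ=u(\theta^\circ).
$$
We call $X_t$ the temporal difference (TD) vector. The expert's Bellman equation reads
$$
\mathbb E\big[\langle X_t,u^\circ\rangle\ \big|\ \text{past},\ s_t,\ a_t=\pi^\circ(s_t)\big]=0. \tag{1}
$$
For any $\theta$, the TD vectors of episode $k$ telescope:
$$
v_\theta(s_{k,1})-\sum_{h=1}^H r_{k,h}=-6B\sum_{t\in\text{episode }k}\langle X_t,u(\theta)\rangle. \tag{2}
$$

Algorithm 1 forecasts the TD vector of every action at the current state. It stores the constraints obtained from queries in $m$ collections $\mathcal Y_1,\dots,\mathcal Y_m$ of vectors in $(\mathbb R^n)^{\otimes L}$. These define the version spaces
$$
\Theta_j=\Big\{\theta:\ \|\theta\|\le B,\ \ \sum_{y\in\mathcal Y_j}\big\langle y,u(\theta)^{\otimes L}\big\rangle^2\le1\Big\}.
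$$
Keeping several collections protects against a few invalid constraints.

---

**Algorithm 1: Predicted tEmporal differenceS wiTh Optimism (PESTO)**

**Parameters.** Let $\mathcal U\subset\mathbb B$ be a $(1/T)$-net of $\mathbb B$ with $|\mathcal U|\le(3T)^n$. Set
$$
W=|\Pi||\mathcal U|+1,\quad \ell=\log\tfrac5\delta,\quad \Lambda=\log W+\ell,\quad m=\lceil3+\ell\rceil,\quad \eta=\tfrac19,\quad \eta_0=\min\Big\{\tfrac14,\sqrt{\tfrac{\Lambda}{4T}}\Big\}.
$$

**Initialization.** Set $w_0=1$, set $w(\pi,u)=1$ for all $(\pi,u)\in\Pi\times\mathcal U$, and let every $\mathcal Y_j$ be empty.

**At the start of episode $k$,** choose $j\in[m]$ and $\theta_k\in\Theta_j$ to maximize $v_{\theta_k}(s_{k,1})$. If every $\Theta_j$ is empty, take $\theta_k=0$ and declare all steps of the episode ineligible.

**At each step $t$ of the episode,** let $u_t=u(\theta_k)$ and do the following.

1. *Forecast.* For each action $a$, let $M_a=\sum_{(\pi,u):\,\pi(s_t)=a}w(\pi,u)\,uu^\top$, and compute
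$$
z_{t,a}\in\operatorname*{argmin}_{z\in\mathbb B}\ \tfrac\eta2\,z^\top M_a z+\eta_0w_0\langle z,u_t\rangle. \tag{3}
$$
2. *Score.* Set $G_{t,a}=-\langle z_{t,a},u_t\rangle$, $\ \kappa_t=\big(\sum_aG_{t,a}^{-2}\big)^{-1}$, and $p_t(a)=\kappa_t/G_{t,a}^2$.
3. *Query.* The step is *eligible* if $\kappa_t\ge1/T$ and no query has yet been made in this episode. At an eligible step, query with probability $\kappa_t^L/(42\Lambda)$. On receiving $(b_1,\dots,b_L)$, add to $\mathcal Y_j$ the vector
$$
y_t=\bigotimes_{i=1}^L\frac{z_{t,b_i}}{G_{t,b_i}}.
$$
4. *Act.* Play $a_t\sim p_t$, independently of the query, and observe $X_t$.
5. *Update.* With $z_t=z_{t,a_t}$, set
$$
w(\pi,u)\leftarrow w(\pi,u)\big(1+\eta\,\mathbf 1\{\pi(s_t)=a_t\}\langle z_t,u\rangle\langle z_t-X_t,u\rangle\big),
$$
$$
w_0\leftarrow w_0\big(1+\eta_0\langle z_t-X_t,u_t\rangle\big).
$$

---

The number $G_{t,a}$ is the forecast shortfall of action $a$ relative to the optimistic value. Lemma 3 shows that it is positive, so the algorithm is well defined. Our main result is the following.

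**Theorem 1.** *Let $\delta\in(0,1)$, suppose Assumptions 1 and 2 hold, and set $Q=5mL(d+1)^L\log(2T)$. Algorithm 1 always satisfies $N_K\le Q$. With probability at least $1-\delta$,*
$$
\mathrm{Reg}_K=O\Big(B\sqrt A\ T^{1-\frac1{2L}}(\Lambda Q)^{\frac1{2L}}+BHQ\Big),
$$
*where the implied constant is absolute and $\Lambda\le\log|\Pi|+(d+1)\log(3T)+\log(10/\delta)$.*

When start states are i.i.d., let $J(\pi)$ denote the expected return of $\pi$.

**Corollary 1.** *For $L=1$, the bounds in Section 2.1 hold. Suppose also that start states are i.i.d., and let $\varepsilon\in(0,1)$. Then, after*
$$
K=\widetilde O\Big(\frac{B^2Ad\,(d+\log|\Pi|)\,H+H^2}{\varepsilon^2}\Big)
$$
*episodes, the learner can output a policy $\widehat\pi$ with $J(\widehat\pi)\ge J(\pi^\circ)-\varepsilon$, with probability at least $1-2\delta$. Running $\widehat\pi$ requires neither queries nor resets.*

We make three remarks.

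- The class $\Pi$ affects only the number of episodes. Its size, eluder dimension and star number play no role in the query bound $Q$.
- Delphi uses $\widetilde O(d^2H^5AB^4/\varepsilon^4)$ transitions, with resets and without a policy class. Corollary 1 uses $KH$ transitions, which is fewer whenever $\log|\Pi|=\widetilde O(d)$.
- Algorithm 1 keeps $W$ weights and is not computationally efficient. Section 3.2 addresses this.

**Theorem 1 Proof Sketch for $L=1$.** View each weight as the wealth of a gambler who bets against the forecasts. The program (3) ensures that their total wealth never increases.

The gambler $(\pi^\circ,u^\circ)$ knows the identity (1). It therefore profits whenever the learner happens to play the expert's action while the forecast violates (1). Write $p_t^\circ$ for the probability of that action and $e_t=\langle z_{t,\pi^\circ(s_t)},u^\circ\rangle$ for the violation. Since the gambler's wealth is bounded, $\sum_tp_t^\circ e_t^2\lesssim\Lambda$. This step uses no queries.

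A query produces a vector with $\langle y_t,u_t\rangle^2=1$ and $\langle y_t,u^\circ\rangle^2=p_t^\circ e_t^2/\kappa_t$. Querying with probability about $\kappa_t/\Lambda$ thus keeps $\theta^\circ$ feasible. Each query also constrains a new direction, so there are only $\widetilde O(d)$ queries. This forces $\sum_t\kappa_t=\widetilde O(d\Lambda)$ over eligible steps.

Finally, the gambler $w_0$ ensures that the true shortfall is not much larger than the forecast one. The latter has mean at most $\sqrt{A\kappa_t}$ at step $t$, and the Cauchy–Schwarz inequality gives the regret bound. The full proof is in Appendix C.

### 3.1 Lower Bounds

The next result shows what happens when either assumption is removed. Both parts use two actions and an optimal expert.

**Proposition 1.**

*(a) Let $K\ge S\ge1$. There is a family of MDPs with $H=d=B=1$ and i.i.d. start states that satisfies Assumptions 1 and 2 with $|\Pi|=2^S$. Every learner that makes at most $S/16$ queries has $\mathbb E[\mathrm{Reg}_K]\ge\sqrt{SK}/32$ on some member.*

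*(b) Let $q\ge1$, and let $K\le2^{H-1}$ be a multiple of $4q$. There is a family of MDPs that satisfies Assumption 2 with $|\Pi|\le4q\,2^H$. Every learner that makes at most $q$ queries has $\mathbb E[\mathrm{Reg}_K]\ge3K/(32q)$ on some member.*

Taking $S=K$ in part (a) shows that Assumption 1 alone allows no online counterpart of Delphi. Part (a) also shows that the rate $\sqrt{K\log|\Pi|}$ is optimal among learners with few queries. Part (b) shows that our query bound does not follow from policy realizability alone.

### 3.2 Extension: Oracle-Efficient Learning

A *cost-sensitive classification oracle* takes pairs $(s_i,c_i)$ with $c_i\in\mathbb R^A$ and returns a policy in $\Pi$ that maximizes $\sum_ic_i(\pi(s_i))$. With such an oracle, the forecasts can be built by boosting, one layer at a time.

**Theorem 2.** *Let $L=1$ and $\varepsilon,\delta\in(0,1)$. Suppose Assumptions 1 and 2 hold and start states are i.i.d. Algorithm 2 (Appendix D) uses no resets and makes $O(d\log(2BH/\varepsilon))$ queries. With probability at least $1-\delta$, it outputs a deterministic Markov policy with $J(\widehat\pi)\ge J(\pi^\circ)-\varepsilon$.*

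*It solves one convex program initially and one after each query. Its episodes, oracle calls and remaining running time are polynomial in $d,H,A,B,\log|\Pi|,1/\varepsilon$ and $1/\delta$.*

## 4 Learning without an Expert

Now take $L=A$, and let the learner answer each of its own queries with the list $(1,\dots,A)$. The algorithm no longer depends on $\pi^\circ$, so Theorem 1 applies to any comparator that satisfies our assumptions.

**Corollary 2.** *Let $\pi^\circ\in\Pi$ be any policy that satisfies Assumption 1. With no expert and no resets, Algorithm 1 guarantees, with probability at least $1-\delta$,*
$$
\mathrm{Reg}_K=\widetilde O\Big(B\sqrt{Ad}\,(d+\log|\Pi|)^{\frac1{2A}}\,(KH)^{1-\frac1{2A}}+BHA(d+1)^A\Big).
$$
*In particular, for fixed $A$ and i.i.d. start states, $\mathrm{poly}(d,H,B,\log|\Pi|,1/\varepsilon,\log(1/\delta))$ episodes suffice to find a policy with $J(\widehat\pi)\ge J(\pi^\circ)-\varepsilon$.*

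For two actions, the regret grows as $K^{3/4}$. As with TensorPlan, the number of actions appears in the exponent of the sample complexity.

## 5 Conclusion

Under linear state values, a policy class can take the place of resets. With an expert, the query complexity remains $\widetilde O(d)$. Without one, the sample complexity remains polynomial for every fixed number of actions. Several questions remain.

- *Faster rates without an expert.* We do not know whether the exponent $1-1/(2A)$ in Corollary 2 is necessary.
- *Oracle-efficient regret bounds.* Theorem 2 has a large polynomial sample complexity. It would be useful to obtain the $\sqrt K$ rate with the same oracle.
- *Stochastic experts.* Our constraints use the fact that one answer determines the expert's behavior at a state. A randomized expert requires a different argument.

## A Further Discussion on Related Works

**RL with realizable values.** The closest works are Weisz et al. (2021) and Amortila et al. (2022). We take three ideas from them: writing the Bellman equation as orthogonality to a TD vector, choosing the parameter optimistically, and using a tensor product to express that one of several actions satisfies the equation. Both papers measure TD vectors with resets and need no policy class. Mhammedi et al. (2024) obtain further guarantees with resets under coverability conditions. Online guarantees for policy and value pairs are known under low Bellman rank (Jiang et al., 2017), and when the optimal state and action values are both linear (Du et al., 2021). We assume neither condition.

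**Imitation Learning.** The label bounds for DAgger (Ross et al., 2011), behavior cloning (Foster et al., 2024) and value-based IL (Viano et al., 2026) are polynomial in $1/\varepsilon$. These methods do not observe rewards. Sekhari et al. (2023) build a version space from the predictions of an online learner and count queries with the eluder dimension of Russo and Van Roy (2013). Our analysis also has these two parts. Their learner is trained on expert labels, and their query bound scales with the eluder dimension of the class that models the expert's actions. Our forecaster sees no labels, and only the value parameter enters the count.

**Forecasting.** Choosing predictions so that a mixture of gamblers cannot profit is the defensive forecasting method of Vovk et al. (2005). Multicalibration and outcome indistinguishability (Hébert-Johnson et al., 2018; Dwork et al., 2021) study predictors that pass a family of tests without being accurate. Noarov et al. (2023) apply such predictors to sequential decisions. Lemma 7 uses the boosting argument of this literature (see also Trevisan et al., 2009). The test that is specific to our setting multiplies the forecast error by the forecast's own Bellman residual. This turns a guarantee about averages into one about individual states.

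Our action distribution is a relative of inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). Our randomized queries use importance weighting, as in Beygelzimer et al. (2009).

## B Useful Tools and Notation

Logarithms are natural. We use $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, together with two standard facts.

**Lemma 1.** *Let $Y_1,\dots,Y_T\in[0,1]$ be adapted to a filtration, with conditional means $\mu_t$. Each of the following holds with probability at least $1-e^{-\ell}$:*
$$
\text{(a)}\ \ \sum_tY_t\le2\sum_t\mu_t+\ell,\qquad\qquad\text{(b)}\ \ \sum_t\mu_t\le2\sum_tY_t+2\ell.
$$

*Proof.* On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Hence $\exp\sum_t(Y_t-2\mu_t)$ and $\exp\sum_t(\mu_t/2-Y_t)$ have expectation at most one. Apply Markov's inequality. ∎

**Lemma 2.** *Let $x_i,y_i\in\mathbb R^D$ for $i\le q$ satisfy*
$$
\|x_i\|\le1,\qquad \|y_i\|^2\le R,\qquad \sum_{i'<i}\langle y_{i'},x_i\rangle^2\le1,\qquad \langle y_i,x_i\rangle^2=1.
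$$
*Then $(3/2)^q\le(1+qR/D)^D$.*

*Proof.* Let $V_i=I+\sum_{i'<i}y_{i'}y_{i'}^\top$. Then $x_i^\top V_ix_i\le2$, so the Cauchy–Schwarz inequality gives $y_i^\top V_i^{-1}y_i\ge1/2$. Thus $\det V_{i+1}\ge\frac32\det V_i$. On the other hand, $\det V_{q+1}\le(\operatorname{tr}V_{q+1}/D)^D\le(1+qR/D)^D$. ∎

## C Proof of Theorem 1

Unless stated otherwise, conditional means at step $t$ are taken given the history up to and including $s_t$. This history determines the forecasts, $p_t$ and $\kappa_t$. Let $Z_t$ indicate a query at step $t$, and define
$$
I_t=\mathbf 1\{a_t=\pi^\circ(s_t)\},\qquad p_t^\circ=p_t(\pi^\circ(s_t)),\qquad e_t=\langle z_{t,\pi^\circ(s_t)},u^\circ\rangle.
$$
The proof uses five events, each of which fails with probability at most $e^{-\ell}=\delta/5$.

### C.1 Supporting Technical Results

**Lemma 3.** *All weights stay in $(0,W]$. Moreover, for all $t$ and $a$,*
$$
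0<G_{t,a}\le1,\qquad \kappa_t=p_t(a)G_{t,a}^2\le G_{t,a}^2,\qquad \sum_bp_t(b)G_{t,b}\le\sqrt{A\kappa_t}. \tag{4}
$$

*Proof.* Each update multiplies a weight by a number in $[1/2,3/2]$, so the weights stay positive. At step $t$, their sum changes by
$$
\big\langle\eta M_{a_t}z_t+\eta_0w_0u_t,\ z_t-X_t\big\rangle .
$$
The first vector is the gradient of the convex objective (3) at its minimizer $z_t$ over $\mathbb B$. Since $X_t\in\mathbb B$, the change is at most zero. The sum starts at $W$, which proves the first claim.

Since $u_t\ne0$ and $w_0>0$, the objective (3) is negative at $z=-cu_t$ for small $c>0$. Its quadratic part is nonnegative, so the minimizer has $\langle z_{t,a},u_t\rangle<0$. Both vectors lie in $\mathbb B$, and hence $0<G_{t,a}\le1$. The second part of (4) follows from the definition of $p_t$. Finally,
$$
\sum_bp_t(b)G_{t,b}=\sqrt{\kappa_t}\sum_b\sqrt{p_t(b)}\le\sqrt{A\kappa_t}.\qquad∎
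$$

The next lemma says that the forecasts do not overstate the value of the actions played.

**Lemma 4.** *We always have $\sum_t\langle z_t-X_t,u_t\rangle\le4\min\{\sqrt{T\Lambda},\,T\}$.*

*Proof.* Every term lies in $[-2,2]$. Since $\log w_0\le\Lambda$ at the end of the run,
$$
\eta_0\sum_t\langle z_t-X_t,u_t\rangle-4\eta_0^2T\le\Lambda.
$$
If $T\ge4\Lambda$, then $\eta_0=\sqrt{\Lambda/(4T)}$, and the sum is at most $4\sqrt{T\Lambda}$. The sum is also always at most $2T$, which is below $4\sqrt{T\Lambda}$ when $T<4\Lambda$. ∎

We now show that the forecasts satisfy the expert's Bellman equation at almost every step.

**Lemma 5.** *With probability at least $1-2\delta/5$, we have $\sum_tp_t^\circ e_t^2\le42\Lambda$.*

*Proof.* Choose $\bar u\in\mathcal U$ within distance $1/T$ of $u^\circ$. Put $\bar e_t=\langle z_{t,\pi^\circ(s_t)},\bar u\rangle$ and $\Sigma=\sum_tI_t\bar e_t^2$. At step $t$, the weight $w(\pi^\circ,\bar u)$ is multiplied by $1+x_t$, where
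$$
x_t=\eta I_t\bar e_t\big(\bar e_t-\langle X_t,\bar u\rangle\big),\qquad x_t^2\le4\eta^2I_t\bar e_t^2 .
$$
Using Lemma 3 and $|\langle X_t,\bar u-u^\circ\rangle|\le1/T$, we obtain
$$
\log W\ \ge\ \sum_t(x_t-x_t^2)\ \ge\ (\eta-4\eta^2)\Sigma-\eta\sum_tI_t\bar e_t\langle X_t,u^\circ\rangle-\eta. \tag{5}
$$

Condition on the history up to and including $a_t$. Then $I_t\bar e_t$ is determined. By (1), the variable $I_t\langle X_t,u^\circ\rangle\in[-1,1]$ has mean zero. Hoeffding's lemma therefore shows that
$$
\exp\Big(\eta\sum_tI_t\bar e_t\langle X_t,u^\circ\rangle-\tfrac{\eta^2}2\Sigma\Big)
$$
has expectation at most one. With probability at least $1-\delta/5$, the exponent is at most $\ell$.

Substitute this into (5). Since $\eta-\frac92\eta^2=\frac1{18}$, we get $\Sigma\le18\Lambda+2$. Since $|e_t^2-\bar e_t^2|\le2/T$, it follows that $\sum_tI_te_t^2\le18\Lambda+4$.

The conditional mean of $I_te_t^2$ is $p_t^\circ e_t^2$. By Lemma 1(b), outside a further event of probability $\delta/5$,
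$$
\sum_tp_t^\circ e_t^2\le36\Lambda+8+2\ell\le42\Lambda,
$$
where we used $\ell\le\Lambda$ and $\Lambda\ge\log10>2$. ∎

**Lemma 6.** *With probability at least $1-3\delta/5$, some $\Theta_j$ contains $\theta^\circ$ throughout the run.*

*Proof.* Suppose a query is made at step $t$. Then
$$
\big\langle y_t,(u^\circ)^{\otimes L}\big\rangle^2=\prod_{i=1}^L\frac{\langle z_{t,b_i},u^\circ\rangle^2}{G_{t,b_i}^2}\le\frac{p_t^\circ e_t^2}{\kappa_t^L}. \tag{6}
$$
Indeed, one factor has $b_i=\pi^\circ(s_t)$ and equals $p_t^\circ e_t^2/\kappa_t$ by (4). Each other factor is at most $1/\kappa_t$.

Define $Y_t=Z_t\min\{1,\ p_t^\circ e_t^2/\kappa_t^L\}$. By the query rule, its conditional mean is at most $p_t^\circ e_t^2/(42\Lambda)$. Lemmas 1(a) and 5 show that, with probability at least $1-3\delta/5$,
$$
\sum_tY_t\le2+\ell<m .
$$
If $\theta^\circ\notin\Theta_j$ at the end of the run, then by (6) the queries stored in $\mathcal Y_j$ contribute at least $1$ to this sum. Each query is stored in only one collection, so this cannot happen for all $m$ indices. The version spaces only shrink, and the claim follows. ∎

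### C.2 Total Number of Queries

Fix $j$, and consider the steps $t$ at which a vector is added to $\mathcal Y_j$. Put $x_t=u_t^{\otimes L}$, so that $\|x_t\|\le1$. We check the other conditions of Lemma 2.

- By the definition of $G_{t,a}$, we have $\langle y_t,x_t\rangle=(-1)^L$.
- The parameter $\theta_k$ belonged to $\Theta_j$ at the start of the episode, and this is the episode's first query. Hence the earlier vectors of $\mathcal Y_j$ satisfy $\sum_y\langle y,x_t\rangle^2\le1$.
- By (4) and eligibility, $\|y_t\|^2\le\kappa_t^{-L}\le T^L$.

Since $|\mathcal Y_j|\le T$, Lemma 2 with $D=n^L$ gives
$$
(3/2)^{|\mathcal Y_j|}\le(1+T^{L+1})^{n^L}\le(2T)^{2Ln^L}.
$$
Thus $|\mathcal Y_j|\le5Ln^L\log(2T)$. Summing over $j$ proves that $N_K\le Q$ on every run.

### C.3 Regret Bound

We work on the event of Lemma 6, where $v^\circ(s_{k,1})\le v_{\theta_k}(s_{k,1})$ for every $k$. By (2),
$$
\frac{\mathrm{Reg}_K}{6B}\le-\sum_t\langle X_t,u_t\rangle=\sum_tG_{t,a_t}+\sum_t\langle z_t-X_t,u_t\rangle. \tag{7}
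$$
Lemma 4 bounds the last sum. Let $\mu_t=\sum_ap_t(a)G_{t,a}$. By Lemma 1(a), with probability at least $1-\delta/5$,
$$
\sum_tG_{t,a_t}\le2\sum_t\mu_t+\ell.
$$
We split the steps into three groups.

- *Steps that follow a query in the same episode.* There are at most $HQ$ of them, and each has $\mu_t\le1$.
- *Steps with $\kappa_t<1/T$.* By (4), they contribute at most $\sqrt{AT}$ in total.
- *Eligible steps.* Apply Lemma 1(b) to $Z_t$. With probability at least $1-\delta/5$,
$$
\sum_{t\text{ eligible}}\frac{\kappa_t^L}{42\Lambda}\le2Q+2\ell\le3Q .
$$
By (4) and Hölder's inequality, these steps contribute at most
$$
\sqrt A\sum_{t\text{ eligible}}\sqrt{\kappa_t}\le\sqrt A\ T^{1-\frac1{2L}}(126\Lambda Q)^{\frac1{2L}}.
$$

Substituting into (7), with probability at least $1-\delta$,
$$
\frac{\mathrm{Reg}_K}{6B}\le2\sqrt A\ T^{1-\frac1{2L}}(126\Lambda Q)^{\frac1{2L}}+2HQ+2\sqrt{AT}+\ell+4\min\{\sqrt{T\Lambda},T\}.
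$$
We have $\ell\le Q$, $\sqrt T\le T^{1-1/(2L)}$ and $\min\{\sqrt{T\Lambda},T\}\le T^{1-1/(2L)}\Lambda^{1/(2L)}$. The last three terms are therefore at most a constant times the first two. This proves Theorem 1. ∎

### C.4 Proofs of Corollaries 1 and 2

The regret and query bounds are the cases $L=1$ and $L=A$ of Theorem 1.

For the remaining claims, note that an answer received in episode $k$ affects no action in that episode. Given $\mathcal Y_1,\dots,\mathcal Y_m$ and the weights at the start of the episode, the learner's behavior is therefore a history-dependent policy $\pi_k$ that can be run without the expert.

When start states are i.i.d., the $k$-th term of $\mathrm{Reg}_K$ lies in $[-H,H]$, and its mean given the earlier episodes is $J(\pi^\circ)-J(\pi_k)$. Let $\widehat\pi$ be the uniform mixture of $\pi_1,\dots,\pi_K$. By Azuma's inequality, with probability at least $1-\delta$,
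$$
J(\pi^\circ)-J(\widehat\pi)\le\frac{\mathrm{Reg}_K}K+H\sqrt{\frac{2\log(1/\delta)}K}.
$$
Solving for $K$ gives both sample bounds. ∎

## D Proof of Theorem 2

We may assume a fixed start state $s_1$. Otherwise, prepend a state with zero reward whose actions all lead to the start distribution. Give it a new feature coordinate, with parameter $J(\pi^\circ)\le B$. This increases $d$ and $H$ by one and $B$ by a factor of at most $\sqrt2$.

Let $\Delta(s,a)$ be the mean TD vector of the pair $(s,a)$. For a forecast function $z(s,a)\in\mathbb B$ and a vector $u\in\mathbb B$, let
$$
\pi_{z,u}(s)\in\operatorname*{argmax}_a\langle z(s,a),u\rangle,
$$
with ties broken by a fixed rule.

### D.1 Supporting Technical Results

**Lemma 7.** *Fix $u\in\mathbb B$, $\rho,\delta'\in(0,1)$, and a state distribution $\nu$ that the learner can reach by running a known policy. There is a procedure that, with probability at least $1-\delta'$, returns a forecast function $z$ such that*
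$$
\mathbb E_{s\sim\nu}\big\langle z(s,\pi^\circ(s)),u^\circ\big\rangle^2\le3An\rho, \tag{8}
$$
$$
\mathbb E_{s\sim\nu}\big\langle(z-\Delta)(s,\pi_{z,u}(s)),\,u\big\rangle\le3A\rho. \tag{9}
$$
*It makes no queries. Its episodes, oracle calls and running time are polynomial in $n,A,H,\log|\Pi|,1/\rho$ and $\log(1/\delta')$.*

*Proof.* Let $\mathbf b_1,\dots,\mathbf b_n$ be the standard basis. Given $z$, define the *tests*
$$
f(s,a)=\pm\mathbf 1\{a=\pi(s)\}\,z_i(s,a)\,\mathbf b_j\qquad(\pi\in\Pi,\ i,j\in[n]),
$$
together with the single test $f(s,a)=\mathbf 1\{a=\pi_{z,u}(s)\}\,u$. All tests take values in $\mathbb B$. The *correlation* of a test is
$$
\mathbb E\langle f,z-X\rangle=\mathbb E\langle f,z-\Delta\rangle,
$$
where $s\sim\nu$, the action is uniform, and $X$ is the observed TD vector.

Start from $z=0$. In each round, draw $O\big(\rho^{-2}\log(n|\Pi|/(\rho\delta'))\big)$ fresh samples, one per episode. Find a test of largest empirical correlation, which takes $2n^2$ oracle calls. If this correlation is at most $2\rho$, return $z$. Otherwise replace $z$ by the pointwise projection of $z-\rho f$ onto $\mathbb B$. Run at most $\rho^{-2}+1$ rounds. The function $z$ is stored as its list of updates, so it can be evaluated in polynomial time.

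By Hoeffding's inequality and a union bound, with probability at least $1-\delta'$, every empirical correlation in every round is within $\rho$ of its mean. Each update then uses a test with correlation above $\rho$. It lowers $\mathbb E\|z-\Delta\|^2$ by more than $2\rho^2-\rho^2=\rho^2$. This quantity starts at no more than $1$, so the procedure returns within the allowed rounds. At that point all correlations are at most $3\rho$.

The last test gives (9). The tests with $\pi=\pi^\circ$ show that every entry of
$$
E=\mathbb E\big[\mathbf 1\{a=\pi^\circ(s)\}\,z\,(z-\Delta)^\top\big]
$$
has absolute value at most $3\rho$. Hence $(u^\circ)^\top Eu^\circ\le3\rho\|u^\circ\|_1^2\le3n\rho$. By (1), we have $\langle\Delta(s,\pi^\circ(s)),u^\circ\rangle=0$. Thus $(u^\circ)^\top Eu^\circ$ equals the left side of (8) divided by $A$. ∎

### D.2 The Algorithm

Set
$$
\tau=\frac{\varepsilon}{18BH},\qquad Q_0=\big\lceil12n\log(e/\tau)\big\rceil,\qquad C=H(Q_0+1),
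$$
$$
m_0=\Big\lceil\frac{\log(3C/\delta)}\tau\Big\rceil,\qquad\rho=\frac{\delta\tau^2}{9AnCm_0}.
$$

---

**Algorithm 2: Oracle-Efficient PESTO**

Start with $\mathcal Y=\emptyset$ and repeat the following phase.

1. Maximize $v_\theta(s_1)$ subject to $\|\theta\|\le B$ and $\sum_{y\in\mathcal Y}\langle y,u(\theta)\rangle^2\le1$. Abort if this convex program is infeasible. Let $u=u(\theta)$.
2. For $h=1,\dots,H$:
   - Let $\nu_h$ be the law of the $h$-th state under $\widehat\pi_1,\dots,\widehat\pi_{h-1}$. Obtain $z$ from Lemma 7 with $\delta'=\delta/(3C)$, and set $\widehat\pi_h=\pi_{z,u}$.
   - Call $s$ *deficient* if $\max_a\langle z(s,a),u\rangle<-\tau$. Visit up to $m_0$ fresh states drawn from $\nu_h$.
   - At the first deficient state $s$, if there is one, query $a=\pi^\circ(s)$. Add $z(s,a)/|\langle z(s,a),u\rangle|$ to $\mathcal Y$ and start a new phase.
3. If no layer produced a query, return $\widehat\pi=(\widehat\pi_1,\dots,\widehat\pi_H)$.

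---

### D.3 Total Number of Queries

The stored vectors satisfy the conditions of Lemma 2 with $D=n$ and $R=\tau^{-2}$. If there are $xn$ of them, then $1.5^x\le(1+x)/\tau^2$. For $x\ge12$ we have $1+x\le1.25^x$, and so $1.2^x\le\tau^{-2}$. In either case $x\le12\log(e/\tau)$.

There are thus at most $Q_0$ queries and at most $C$ calls to Lemma 7. This also proves the resource bounds.

### D.4 Suboptimality Bound

Each of the following statements fails with probability at most $\delta/3$.

- All calls to Lemma 7 satisfy (8) and (9). This is a union bound.
- In every layer that produces no query, the deficient states have $\nu_h$-probability at most $\tau$. A layer with larger probability is missed with probability at most $(1-\tau)^{m_0}\le\delta/(3C)$.
- The vectors obtained after calls that satisfy (8) have $\sum_y\langle y,u^\circ\rangle^2\le1$. Indeed, a vector obtained at $s$ has $\langle y,u^\circ\rangle^2\le\langle z(s,\pi^\circ(s)),u^\circ\rangle^2/\tau^2$. Sum this upper bound over all fresh states drawn after such calls. The total has expectation at most $Cm_0\cdot3An\rho/\tau^2=\delta/3$, and Markov's inequality applies.

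Suppose all three statements hold. Then $\theta^\circ$ is always feasible, so the algorithm does not abort, and its final parameter satisfies $v_\theta(s_1)\ge J(\pi^\circ)$.

Consider layer $h$ of the final phase. The forecast shortfall $-\langle z(s,\widehat\pi_h(s)),u\rangle$ is at most $1$ at deficient states and at most $\tau$ elsewhere. Its mean is therefore at most $2\tau$. By (9),
$$
-\mathbb E_{s\sim\nu_h}\langle\Delta(s,\widehat\pi_h(s)),u\rangle\le2\tau+3A\rho\le3\tau .
$$
Taking expectations in (2) gives
$$
J(\pi^\circ)-J(\widehat\pi)\le v_\theta(s_1)-J(\widehat\pi)\le18BH\tau=\varepsilon.\qquad∎
$$

## E Proofs for Lower Bounds in Section 3.1

**Proof of Proposition 1(a).** The start state is uniform on $[S]$, and $\phi\equiv1$ on these states. Draw $\sigma$ uniformly from $\{0,1\}^S$, and let $\gamma=\frac18\sqrt{S/K}$. At state $i$, action $\sigma_i$ gives a Bernoulli$(\frac12+\gamma)$ reward, and the other action gives a Bernoulli$(\frac12-\gamma)$ reward. The expert plays $\sigma_i$, so $v^\circ\equiv\frac12+\gamma$. Both assumptions hold with $\Pi=\{0,1\}^S$.

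Fix $i$. Consider a modified learner that copies the original until it is about to query at $i$. From then on it plays $0$ and makes no queries. Flipping $\sigma_i$ changes the law of its run by a Kullback–Leibler divergence of at most $(K/S)\cdot16\gamma^2=1/4$. By Pinsker's inequality, the total variation distance is below $1/2$.

Each start state is independent of the past. The modified learner therefore errs with probability at least $1/4$ whenever it is at $i$, on average over $\sigma$. It makes at least $K/(4S)$ errors there in expectation.

Let $P_i$ be the probability that the original learner queries at $i$. The two learners agree before that query. From that point on, the expected number of visits to $i$ is at most $1+K/S\le2K/S$. The original learner thus makes at least $(K/S)(1/4-2P_i)$ errors at $i$ in expectation.

Since $\sum_iP_i\le S/16$, it makes at least $K/8$ errors in total. Each costs $2\gamma$, so its expected regret is at least $\gamma K/4=\sqrt{SK}/32$. ∎

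**Proof of Proposition 1(b).** Nature cycles through $4q$ start states, each of which is the root of a deterministic binary tree of depth $H$. Draw $i\in[4q]$ and $\sigma\in\{0,1\}^H$ uniformly and independently. The only nonzero reward is $1$, received for playing the sequence $\sigma$ in tree $i$. The expert plays $\sigma_h$ at depth $h$ of tree $i$, and plays $0$ in all other trees. There are at most $4q\,2^H$ such policies.

Fix the learner's randomness, and consider its run when all rewards and all answers are $0$. This run queries at most $q$ trees and plays at most $K\le2^{H-1}$ action sequences. With probability at least $\frac34\cdot\frac12$, it neither queries tree $i$ nor plays $\sigma$. On that event, the true run coincides with this one and has regret $K/(4q)$. The regret is never negative, so its expectation is at least $3K/(32q)$. ∎
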